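# Sharp sensitivity guarantees for robust performance metrics in imbalanced classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzmann and Klar introduced robust versions of the Matthews correlation coefficient (MCC), Cohen's $\kappa$ and the F-score, and bounded the density-ratio threshold of their Bayes classifiers. Their bound guarantees a positive sensitivity only if the density ratio exceeds it with positive probability. We remove this proviso and determine the smallest sensitivity over all class proportions exactly, for every pair of distinct class-conditional distributions. The worst case at total variation distance $\tau$ has a closed form. For the robust $\kappa$ with parameter $d$ it is $d\tau/(1+d-\tau)$. For an arbitrary continuous monotone metric, we give a necessary and sufficient condition for this worst case to be positive for all $\tau>0$. We then construct robust metrics for $K$ classes whose Bayes classifiers detect every class, uniformly in the class proportions. The guarantee has the optimal order in $K$.

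## 1 Introduction

When a classifier is tuned on a performance metric, the metric decides how much of the minority class is found. For broad families of metrics the optimal classifier thresholds the regression function, or equivalently the ratio $f_1/f_0$ of the class-conditional densities (Koyejo et al., 2014; Yan et al., 2018; Singh and Khim, 2022). Holzmann and Klar (2024) observed that for the MCC, Cohen's $\kappa$ and the F-score this threshold can become very large as the proportion $\pi$ of positives decreases. They regularized the three metrics and proved that the threshold is then at most a constant $c_{\mathrm r}$ which depends only on the tuning parameters. Consequently, the sensitivity or true positive rate (TPR) of the Bayes classifier satisfies
$$\mathrm{TPR}\ \ge\ P_1(f_1>c_{\mathrm r}f_0).\tag{1.1}$$

The right side of (1.1) is zero whenever the density ratio is bounded by $c_{\mathrm r}$. Thus (1.1) leaves open whether the robust metrics can still ignore the minority class. It is also restricted to two classes, and Holzmann and Klar name the multiclass problem as a direction for further work.

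We first settle the binary question. For each of the three metrics and every pair $P_0\ne P_1$, Theorem 5 shows that the TPR is monotone in $\pi$ and identifies its infimum. It also replaces $c_{\mathrm r}$ by a bound that is strictly smaller unless $P_0$ and $P_1$ are mutually singular. Corollary 6 gives the exact worst case in terms of the total variation distance. This worst case is always positive for the robust MCC and the robust $\kappa$. For the robust F-score it is always positive if and only if the parameters satisfy $c\le d_0$.

In particular, a bounded threshold does not suffice to retain the minority class. The derivative condition used to obtain it is not necessary either. Theorem 3 gives a condition that is both necessary and sufficient, and it requires no differentiability.

Next we turn to $K$ classes, where regularizing the normalizing term no longer suffices. We construct extensions of the robust MCC and the robust $\kappa$ under which each class attains a fixed fraction of its best possible Youden index, for all class proportions (Theorem 8). The same construction gives a robust macro-averaged F-score. A second extension of $\kappa$ keeps the binary threshold bound $c_{\mathrm r}$ for every $K$ (Theorem 10).

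Section 2 illustrates the results, and Section 3 fixes the notation. Section 4 contains the general criterion, Section 5 the exact bounds and a finite-sample version, and Section 6 the multiclass metrics. We conclude in Section 7. Deferred proofs are in Appendix A.

We finish the introduction with further related work. Nikolopoulos (2025) studies threshold stability as $\pi\to0$ through the limiting trade-off between true and false positives. His principal metric is equivalent to the limit of the robust F-score with $c=0$. For ratios of linear functions, the link between the optimal threshold and the optimal value is known (Lipton et al., 2014; Koyejo et al., 2014). The form of multiclass Bayes classifiers is treated by Narasimhan et al. (2022). Geometric means of recalls are an established way to protect rare classes (Ortigosa-Hernández et al., 2016; Du and Wu, 2023). We apply this idea to the one-versus-rest robust metrics, and analyse it with the first-order argument behind the Nash bargaining solution and proportional fairness (Nash, 1950; Kelly, 1997).

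## 2 Sensitivity and class imbalance: Numerical illustrations

We use the robust MCC with $d=0.1$ and the robust $\kappa$ with $d=0.2$. Both have $c_{\mathrm r}=6$. The formal definitions follow in Sections 3 and 6.

**Example 1 (Two classes).** Consider the robust $\kappa$ on a three-point feature space, with $P_0=(0,\,0.4,\,0.6)$ and $P_1=(0,\,1,\,0)$. The density ratio is at most $2.5$, so (1.1) gives the bound $0$. By Theorem 5 the TPR equals $1$ for every $\pi$.

Now let $P_1=(0.21,\,0.79,\,0)$. The features have become more informative, and the total variation distance is still $0.6$. Nevertheless the TPR now tends to $0.21$ as $\pi\to0$. This is close to the worst case at distance $0.6$, which is $0.2$ by Corollary 6.

The improvement also matters for unbounded density ratios. For $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(1/2,1)$, the bound (1.1) is about $0.0004$. Theorem 5(b) shows for both metrics that the threshold is below $1.99$, which raises the bound to about $0.13$.

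**Example 2 (Three classes).** Let $P_1=(0.99,\,0,\,0.01)$, $P_2=(0,\,1,\,0)$ and $P_3=(0,\,0,\,1)$, with proportions $(1-q)/2$, $(1-q)/2$ and $q$. There is a classifier whose three sensitivities are all at least $0.99$. Suppose that we regularize only the normalizing term of the multiclass MCC or $\kappa$, as in (6.1) below. Then the Bayes sensitivity for class 3 tends to $0$ as $q\to0$, however large $d$ is; see Appendix A.2. For the metrics of Theorem 8 it stays bounded away from $0$.

## 3 Binary classifiers and their performance metrics

### 3.1 Classifiers and ROC curves

Let $P=(P_0,P_1)$ be a pair of distributions on $\mathcal X$, with densities $f_0,f_1$ with respect to a finite measure $\mu$. A classifier is a measurable map $\phi:\mathcal X\to[0,1]$, so randomization is allowed. Its false positive rate, sensitivity and Youden index are
$$s=\int\phi\,dP_0,\qquad t=\int\phi\,dP_1,\qquad J=t-s .$$
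It predicts the positive class with probability $\gamma=\pi t+(1-\pi)s=s+\pi J$. The total variation distance is $\tau(P)=\max_\phi J(\phi)$.

The set of attainable points $(s,t)$ is convex. It is compact by the weak-$*$ compactness of the set of classifiers. Its upper boundary is the ROC curve $R=R_P$, which is continuous, concave and nondecreasing, with $R(s)\ge s$.

We use two standard facts from Neyman–Pearson theory (Lehmann and Romano, 2005, Section 3.2).

* A classifier maximizes $t-\delta s=\int\phi\,(f_1-\delta f_0)\,d\mu$ if and only if, $\mu$-almost everywhere, it equals $1$ on $\{f_1>\delta f_0\}$ and $0$ on $\{f_1<\delta f_0\}$. We then say that it has *threshold* $\delta$.
* Every continuous concave $R:[0,1]\to[0,1]$ with $R(1)=1$ is an ROC curve. Take $P_0$ uniform on $[0,1]$ and let $P_1$ have distribution function $R$, so that the density ratio is nonincreasing.

We write $Q\succeq P$ if $R_Q\ge R_P$. This is the order of Blackwell (1953): $Q$ is at least as informative as $P$.

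### 3.2 Performance metrics

A performance metric is a family of functions $M_\pi(s,t)$. A Bayes classifier maximizes $M_\pi(s(\phi),t(\phi))$. The robust metrics of Holzmann and Klar (2024, Sections 5.1–5.3) are
$$\mathrm{MCC}_{\mathrm{rb}}=J\left(\frac{d+\pi(1-\pi)}{d+\gamma(1-\gamma)}\right)^{1/2},\qquad 
\kappa_{\mathrm{rb}}=J\,\frac{d+2\pi(1-\pi)}{d+\pi+(1-2\pi)\gamma},\tag{3.1}$$
$$\mathrm F_{\mathrm{rb}}=\frac{d_0+(d_1+1)\pi}{1+c}\cdot\frac{c+t}{d_0+d_1\pi+\gamma}.\tag{3.2}$$
Here $d,d_0>0$, $c,d_1\ge0$ and $d_0+d_1>c$. The corresponding constants $c_{\mathrm r}$ are
$$1+\frac1{2d},\qquad 1+\frac1d,\qquad \frac{1+c}{\min(d_0,\,d_0+d_1-c)}.$$
As shown there, the three metrics are nonincreasing in $s$ and nondecreasing in $t$, with maximal value $M_\pi(0,1)=1$.

## 4 Performance metrics which retain the minority class

In this section the metric is arbitrary, subject to the following condition.

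**Assumption M.** For every $\pi$, the function $M_\pi$ is continuous on $[0,1]^2$, nonincreasing in $s$ and nondecreasing in $t$.

Bayes classifiers then exist. For $\tau\in(0,1]$ define the worst-case sensitivity
$$\rho_M(\tau)=\inf\big\{t(\phi^*):\ \tau(P)\ge\tau,\ \pi\in(0,1/2],\ \phi^*\text{ Bayes for }(P,\pi)\big\},$$
where the feature space may vary with $P$. We call $M$ *uniformly sensitive* if $\rho_M(\tau)>0$ for all $\tau\in(0,1]$.

This property can be read off the metric alone. Put
$$h_\pi(\tau)=\max_{0\le s\le1}M_\pi\big(s,\ s+\tau\min(s,1-s)\big),$$
$$\varepsilon_M(\tau)=\inf\big\{\varepsilon\in[0,1]:\ M_\pi(0,\varepsilon)\ge h_\pi(\tau)\text{ for some }\pi\in(0,1/2]\big\}.$$

**Theorem 3.** *Under Assumption M, for all $\tau\in(0,1]$,*
$$\varepsilon_M(\tau)\le\rho_M(\tau)\qquad\text{and}\qquad\rho_M(\tau/4)\le4\,\varepsilon_M(\tau)/\tau .$$
*Hence $M$ is uniformly sensitive if and only if, for every $\tau\in(0,1]$, there is an $\varepsilon>0$ such that*
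$$M_\pi(0,\varepsilon)<h_\pi(\tau)\qquad\text{for all }\pi\in(0,1/2].$$

The proof is given in Appendix A.1. The criterion says that finding a very small share of the positives without false alarms must score lower than the best use of a weak signal.

**Example 4 (Classical metrics).** Consider the classical MCC (set to $0$ for the two trivial classifiers), Cohen's $\kappa$ and the $F_\beta$-score, with $\pi\le1/2$. For $J\ge0$ we have $\kappa\le\mathrm{MCC}$, by the inequality between arithmetic and geometric means. Substitution then shows that $M_\pi(0,\varepsilon)\ge\varepsilon$ for all three metrics.

On the curve $J=\min(s,1-s)$ we have $t\le2s$, $\gamma\ge s$ and $1-\gamma\ge(1-\pi)(1-s)$. This gives
$$\kappa\le\mathrm{MCC}\le\sqrt\pi,\qquad F_\beta\le2(1+\beta^2)\pi .$$
Thus $h_\pi(1)\to0$ as $\pi\to0$, and none of the three is uniformly sensitive.

The G-mean $\sqrt{t(1-s)}$ has $h_\pi(\tau)\ge1/2$, so that $\rho_M\ge1/4$. It is uniformly sensitive, although it violates the condition $-\partial_sM/\partial_tM\le c_{\mathrm r}$ of Holzmann and Klar. Conversely, $t-2s$ satisfies that condition but is not uniformly sensitive, because $h_\pi(1)=0=M_\pi(0,0)$.

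## 5 Exact bounds for the robust performance metrics

### 5.1 Sensitivity for given class-conditional distributions

To each robust metric we attach constants $a,b$ and a concave weight $w\ge1$.

| Metric | $b$ | $w(s)$ | $a=w'(0)$ |
|---|---|---|---|
| $\mathrm{MCC}_{\mathrm{rb}}$ | $1$ | $(1+s(1-s)/d)^{1/2}$ | $1/(2d)$ |
| $\kappa_{\mathrm{rb}}$ | $1$ | $1+s/d$ | $1/d$ |
| $\mathrm F_{\mathrm{rb}}$ | $c/d_0$ | $1+s/d_0$ | $1/d_0$ |

In each case $a+b\le c_{\mathrm r}$. Define
$$L(s,t)=\frac{t-bs}{w(s)},\qquad\Lambda=\Lambda(P)=\max_{0\le s\le1}L(s,R(s))\in[0,1].$$
Let $s_0$ be the largest maximizer and put $t_0=t_0(P)=R(s_0)$. None of these quantities depends on $\pi$.

**Theorem 5.** *Let $M$ be one of the metrics (3.1), (3.2), and let $P_0\ne P_1$.*

*(a) If $\phi$ and $\phi'$ are Bayes classifiers for proportions $0<\pi<\pi'<1$, then $t_0\le t(\phi)\le t(\phi')$. As $\pi\to0$, the rates $(s,t)$ of any choice of Bayes classifiers converge to $(s_0,t_0)$. Thus $t_0$ is the exact infimum of the Bayes sensitivity over $\pi$.*

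*(b) For every $\pi\in(0,1)$, every Bayes classifier has a threshold $\delta^*\le\delta_0:=b+a\Lambda$. Moreover,*
$$t_0\ \ge\ \max\big\{\Lambda,\ P_1(f_1>\delta_0f_0)\big\}.$$

*(c) We have $\Lambda(P)=\inf\{t_0(Q):Q\succeq P\}$.*

The equality $\Lambda=1$ holds only if the point $(0,1)$ is attainable. Hence $\delta_0<c_{\mathrm r}$ unless $P_0$ and $P_1$ are mutually singular, and (b) contains (1.1). For the MCC and $\kappa$ we have $\Lambda\le\tau(P)$, so that $\delta_0\le1+a\,\tau(P)$. By (c), $\Lambda$ is the largest lower bound on the sensitivity that does not decrease when the features become more informative.

*Proof.* The formulas (3.1), (3.2) also make sense at $\pi=0$. There $M_0=L$ for the MCC and $\kappa$, and $M_0=(c+L)/(1+c)$ for the F-score. Further, $M_\pi\to M_0$ uniformly on $[0,1]^2$ as $\pi\to0$. We therefore work with $\pi\in[0,1)$.

*Linearization in $\pi$.* Let $G$ be the region where $M_\pi>0$. It is $\{J>0\}$ for the MCC and $\kappa$, and $\{c+t>0\}$ for the F-score. It contains an attainable point, and hence all maximizers. On $G$ define $A$, $B$ and $p=p(\pi)$ as follows.

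| Metric | $A$ | $B$ | $p$ |
|---|---|---|---|
| $\mathrm{MCC}_{\mathrm{rb}}$ | $(d+s(1-s))/J^2$ | $(1-2s)/J$ | $\pi$ |
| $\kappa_{\mathrm{rb}}$ | $(d+s)/J$ | $(1-2s)/J$ | $\pi$ |
| $\mathrm F_{\mathrm{rb}}$ | $(d_0+s)/(c+t)$ | $1/(c+t)$ | $\pi(d_0+d_1-c)/(1-\pi)$ |

Substituting $\gamma=s+\pi J$ gives, in the three cases,
$$\frac{d+\gamma(1-\gamma)}{J^2}=A+pB-\pi^2,\qquad
\frac{d+\pi+(1-2\pi)\gamma}{J}=A+pB+\pi(1-2\pi),$$
$$\frac{d_0+d_1\pi+\gamma}{c+t}=(1-\pi)(A+pB)+\pi .$$
Consequently, for fixed $\pi$,
$$M_\pi\text{ is a strictly decreasing function of }A+pB\text{ on }G.\tag{5.1}$$
The parameter $p$ is strictly increasing in $\pi$, with $p(0)=0$.

For fixed $s$, the function $A+pB$ is strictly decreasing in $t$. This is clear for the F-score. For $\kappa$ it follows from $d+s+\pi(1-2s)>0$. For the MCC the derivative is
$$-\big(2d+2s(1-s)+\pi J(1-2s)\big)/J^3,$$
which is negative because $J\le1-s$ implies $\pi J(2s-1)\le s(1-s)$. All maximizers therefore lie on the ROC curve. Along this curve we regard $A$ and $B$ as functions of $s$.

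*Monotonicity of $B$.* For the MCC and $\kappa$, the function $j(s)=R(s)-s$ is concave and nonnegative, and it is positive on $(0,1)$. Hence $j(s)/(1-s)$ is nondecreasing and $j(s)/s$ is nonincreasing. The representations
$$B(s)=\frac{(1-2s)/(1-s)}{j(s)/(1-s)}\quad(s\le1/2),\qquad
B(s)=-\frac{(2s-1)/s}{j(s)/s}\quad(s\ge1/2)$$
show that $B$ is strictly decreasing. For the F-score $B$ is nonincreasing, and $B(s')=B(s)$ with $s'<s$ implies $A(s')<A(s)$.

*Part (a).* We use the exchange argument of monotone comparative statics (Topkis, 1978). Let $s$ minimize $A+pB$ and let $s'$ minimize $A+p'B$, where $0\le p<p'$. Adding the two optimality inequalities gives $B(s')\le B(s)$. Suppose that $s'<s$. Then $B(s')=B(s)$. This is impossible for the MCC and $\kappa$, and for the F-score it contradicts the optimality of $s$. Hence $s\le s'$ and $R(s)\le R(s')$.

Taking $p=0$ and $s=s_0$ shows that every Bayes point $(s^*,t^*)$ has $s^*\ge s_0$ and $t^*\ge t_0$. By uniform convergence, every limit point of Bayes points as $\pi\to0$ maximizes $L$. Its first coordinate is thus at most $s_0$, and so it equals $(s_0,t_0)$.

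*Part (b).* Put $\delta=b+\Lambda w'(s_0)$. Since $w$ is concave and $\Lambda\ge0$, we have $\delta\le\delta_0$ and
$$R(s)\le bs+\Lambda w(s)\le t_0+\delta(s-s_0),\qquad s\in[0,1].$$
If $s^*=s_0$, set $\delta^*=\delta$. If $s^*>s_0$, let $\delta^*$ be the left derivative of $R$ at $s^*$. By concavity it is at most $(t^*-t_0)/(s^*-s_0)\le\delta$.

In both cases the Bayes classifier maximizes $t-\delta^*s$, and so it has threshold $\delta^*\le\delta_0$. Hence $t^*\ge P_1(f_1>\delta_0f_0)$, and by (a) the same bound holds for $t_0$. Finally, $t_0=bs_0+\Lambda w(s_0)\ge\Lambda$.

*Part (c).* If $Q\succeq P$, then $t_0(Q)\ge\Lambda(Q)\ge\Lambda(P)$. For the converse we may assume $\Lambda=\Lambda(P)<1$. Fix $\lambda\in(\Lambda,1)$ and put
$$R_\lambda(s)=\min\big\{1,\ bs+\Lambda w(s)+(\lambda-\Lambda)(1-s)\big\}.$$
This function is continuous and concave, and $R\le R_\lambda\le1$. It is therefore the ROC curve of a pair $Q\succeq P$. We have $L(0,R_\lambda(0))=\lambda$, whereas for $s>0$
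$$L(s,R_\lambda(s))\le\Lambda+(\lambda-\Lambda)\frac{1-s}{w(s)}<\lambda .$$
Thus $t_0(Q)=\lambda$, and we let $\lambda\downarrow\Lambda$. ∎

### 5.2 Worst case at a given total variation distance

**Corollary 6.** *Let $\tau\in(0,1]$. Put $v(\tau)=1/4$ for $\tau\le1/2$ and $v(\tau)=\tau(1-\tau)$ otherwise. Then*
$$\rho_{\mathrm{MCC}_{\mathrm{rb}}}(\tau)=\tau\left(\frac{d}{d+v(\tau)}\right)^{1/2},\qquad
\rho_{\kappa_{\mathrm{rb}}}(\tau)=\frac{d\,\tau}{1+d-\tau},$$
$$\rho_{\mathrm F_{\mathrm{rb}}}(\tau)=\max\left\{0,\ \frac{d_0-c}{d_0+1},\ \min\Big(\tau,\ \frac{d_0-c(1-\tau)}{d_0+1-\tau}\Big)\right\}.$$
*The robust MCC and the robust $\kappa$ are uniformly sensitive for every $d>0$. The robust F-score is uniformly sensitive if and only if $c\le d_0$.*

*Proof.* For $s\in[0,1-\tau]$ let $P^s$ be the pair of Bernoulli distributions with success probabilities $s$ and $s+\tau$. A pair $Q$ has $\tau(Q)\ge\tau$ if and only if it attains a point $(s,s+\tau)$. By concavity of $R_Q$, this holds if and only if $Q\succeq P^s$ for some $s$. Theorem 5(a) and (c) therefore give $\rho_M(\tau)=\inf_s\Lambda(P^s)$.

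The ROC curve of $P^s$ lies in the convex hull of the attainable points $(0,0)$, $(s,s+\tau)$ and $(1,1)$. The sets $\{L\le\lambda\}$ are convex for $\lambda\ge0$, because $w$ is concave. Hence $\Lambda(P^s)$ is the largest value of $L$ at these three points, and
$$\rho_M(\tau)=\max\Big\{0,\ L(1,1),\ \min_{0\le s\le1-\tau}L(s,s+\tau)\Big\}.\tag{5.2}$$
The minimum is attained at $s=\min(1/2,1-\tau)$ for the MCC and at $s=1-\tau$ for $\kappa$. For the F-score $L(s,s+\tau)$ is linear-fractional in $s$, so the minimum is attained at an endpoint.

If $c\le d_0$, the last entry in the formula for $\rho_{\mathrm F_{\mathrm{rb}}}$ is positive. If $c>d_0$, the formula gives $0$ for all $\tau\le1-d_0/c$. ∎

The corollary allows one to choose the tuning parameter from a required sensitivity. It also distinguishes metrics with the same $c_{\mathrm r}$. For fixed $\tau<1$ and large $c_{\mathrm r}$, the worst case is of order $c_{\mathrm r}^{-1/2}$ for the robust MCC, but only of order $c_{\mathrm r}^{-1}$ for the robust $\kappa$.

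### 5.3 Fitted scores and finite samples

The guarantee extends to cutoffs chosen on data. Let $S:\mathcal X\to\mathbb R$ be any fixed measurable score, put $\phi_z=\mathbf 1(S>z)$ for $z\in[-\infty,\infty]$, and let $\tau_S=\sup_zJ(\phi_z)$. Given i.i.d. samples of sizes $n_0$ and $n_1$ from $P_0$ and $P_1$, let $\hat z$ maximize the empirical metric with $\pi=n_1/(n_0+n_1)$. We do not assume that $S$ has a monotone likelihood ratio.

**Proposition 7.** *Let $M$ be one of the metrics (3.1), (3.2). Let $\alpha\in(0,1)$ and $\epsilon=\{\log(4/\alpha)/(2\min(n_0,n_1))\}^{1/2}$. If $\tau_S>2\epsilon$, then with probability at least $1-\alpha$,*
$$t(\phi_{\hat z})\ \ge\ \rho_M(\tau_S-2\epsilon)-\epsilon .$$

*Proof.* We first show that for any two points of $[0,1]^2$,
$$M_\pi(s',t')\ge M_\pi(s,t)\quad\Longrightarrow\quad t'\ge L(s,t).\tag{5.3}$$
Suppose that the left side holds and $t'<L(s,t)$. Then $(s,t)\in G$. By monotonicity $M_\pi(0,t')\ge M_\pi(s,t)>0$, so $(0,t')\in G$ as well.

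Since $L(0,t')=t'<L(s,t)$, (5.1) with $\pi=0$ gives $A(0,t')>A(s,t)$. Moreover, $t'<t-s$ for the MCC and $\kappa$, and $t'<t$ for the F-score. In each case $B(0,t')>B(s,t)$. By (5.1) we get $M_\pi(0,t')<M_\pi(s,t)$, a contradiction.

By Massart (1990), an empirical distribution function from $n$ observations has uniform error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. Thus, with probability at least $1-\alpha$, all empirical rates of the $\phi_z$ are within $\epsilon$ of the true rates. The largest empirical Youden index $\hat\tau$ is then at least $\tau_S-2\epsilon$.

Apply (5.3) to the empirical rates, comparing $\phi_{\hat z}$ with a cutoff that attains $\hat\tau$ and with $\phi_{-\infty}$. By (5.2), the empirical sensitivity of $\phi_{\hat z}$ is at least $\rho_M(\hat\tau)$. The claim follows because $\rho_M$ is nondecreasing. ∎

## 6 Robust performance metrics for several classes

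Let $P_1,\dots,P_K$, $K\ge2$, have densities $f_k$ and proportions $\pi_k>0$. A classifier is now a measurable map $\phi=(\phi_1,\dots,\phi_K)$ into the probability simplex. The set of attainable matrices $(\int\phi_k\,dP_j)_{j,k}$ is again compact, so every continuous metric has a Bayes classifier.

Write $P_{-k}=\sum_{j\ne k}\pi_jP_j/(1-\pi_k)$, with density $f_{-k}$, and set
$$t_k=\int\phi_k\,dP_k,\qquad s_k=\int\phi_k\,dP_{-k},\qquad J_k=t_k-s_k,\qquad\gamma_k=s_k+\pi_kJ_k .$$
The largest value of $J_k$ is the total variation distance $\tau_k$ between $P_k$ and $P_{-k}$. For all proportions, $\tau_k$ is at least the distance of $P_k$ from the convex hull of the other distributions. That distance is positive unless $P_k$ is a mixture of them.

### 6.1 Geometric averages of the robust metrics

Put
$$U=\sum_k\pi_k(1-\pi_k),\qquad V=1-\sum_k\gamma_k^2,\qquad D=1-\sum_k\pi_k\gamma_k,\qquad 
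\bar J=\frac1U\sum_k\pi_k(1-\pi_k)J_k .$$
Then $U\bar J=\sum_k\pi_k(t_k-\gamma_k)$. The $\kappa$ of Cohen (1960) is $\bar JU/D$, and the multiclass MCC of Gorodkin (2004) is $\bar J\sqrt{U/V}$. Regularizing their normalizing terms gives
$$\bar m=\bar J\left(\frac{2d+U}{2d+V}\right)^{1/2}\ \text{ for the MCC},\qquad
\bar m=\bar J\,\frac{d+U}{d+D}\ \text{ for }\kappa .\tag{6.1}$$
These are the metrics that fail in Example 2: a rare class has almost no weight in $\bar J$.

Let $m_k=M_{\pi_k}(s_k,t_k)$ be the binary robust metric of class $k$ against the rest. For the F-score we take $c=0$ and $\bar m=K^{-1}\sum_km_k$. For $\theta\in(0,1]$ define
$$M^\theta=\bar m^{\,1-\theta}\Big(\prod_{k=1}^Km_k\Big)^{\theta/K}\quad\text{if all }m_k>0,\qquad M^\theta=0\quad\text{otherwise}.\tag{6.2}$$
The simplest choice, $\theta=1$, is the geometric mean of the one-versus-rest metrics.

For $K=2$, the MCC and $\kappa$ versions of (6.2) are the positive parts of (3.1), for every $\theta$. On classifiers with all $m_k>0$, they converge to Gorodkin's MCC and Cohen's $\kappa$ as $\theta,d\to0$. Likewise, the F version with $d_1=\beta^2$ converges to the macro-averaged $F_\beta$-score as $\theta,d_0\to0$.

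To check the normalization, note that $\bar J\le1$ and $U\bar J\le D$. Also $U\bar J\le\sqrt{UV}$ by the Cauchy–Schwarz inequality, since $\pi_k(1-\pi_k)J_k$ is the covariance of the indicators of true and predicted class $k$. In (6.1) we thus have, respectively,
$$\bar m\le\frac{2d\bar J+\sqrt{UV}}{\sqrt{(2d+U)(2d+V)}}\le1,\qquad\bar m\le\frac{d\bar J+D}{d+D}\le1,\tag{6.3}$$
and $\bar m=1$ forces $\bar J=1$. It follows that $M^\theta$ is continuous with values in $[0,1]$, and that it equals $1$ for a perfect classifier.

**Theorem 8.** *Let $a$ be as in Section 5.1 and put*
$$C=K+2a+K(1+a)\,\frac{1-\theta}{\theta}.$$
*For all class proportions, every Bayes classifier $\phi^*$ for $M^\theta$ has the following properties.*

*(a) For the MCC and $\kappa$, if $\tau_1,\dots,\tau_K>0$, then*
$$t_k(\phi^*)\ \ge\ J_k(\phi^*)\ \ge\ \tau_k/C\qquad\text{for every }k.$$

*(b) For the F-score, $t_k(\phi^*)\ge1/C$ for every $k$, with no condition on the distributions.*

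*Proof.* Let $x_j=J_j$ in case (a) and $x_j=t_j$ in case (b). Up to a positive factor that does not depend on the classifier, $m_j=x_j/N_j(\gamma_j)$. Here $N_j(\gamma)$ is
$$(d+\gamma(1-\gamma))^{1/2},\qquad d+\pi_j+(1-2\pi_j)\gamma,\qquad\text{or}\qquad d_0+d_1\pi_j+\gamma .$$
In each case $|N_j'/N_j|\le a$ on $[0,1]$.

*Comparison classifiers.* For each $k$ we construct a classifier $\psi^k$ with $x_j(\psi^k)\ge0$ for all $j$. In case (b) let $\psi^k$ always predict $k$, so that $x_k(\psi^k)=1$.

In case (a) let $E=\{f_k>f_{-k}\}$, and choose $l\ne k$ to minimize $P_l(E)$ among the classes other than $k$. Since $P_k(E)\ge P_{-k}(E)\ge P_l(E)$, the index $l$ minimizes $P_j(E)$ over all classes. Let $\psi^k$ predict $k$ on $E$ and $l$ elsewhere. Then
$$J_k(\psi^k)=\tau_k,\qquad J_l(\psi^k)=P_{-l}(E)-P_l(E)\ge0,$$
and the remaining Youden indices vanish.

The average of $\psi^1,\dots,\psi^K$ has all $x_j>0$. Hence the maximum of $M^\theta$ is positive, and $x_j^*:=x_j(\phi^*)>0$ for all $j$.

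*First-order condition.* Consider the path $(1-\eta)\phi^*+\eta\psi^k$, and let a dot denote the right derivative at $\eta=0$. The quantities $x_j$ and $\gamma_j$ are linear in the classifier, and $\sum_j|\dot\gamma_j|\le2$. We have
$$\frac{\dot m_j}{m_j}\ \ge\ \frac{x_j(\psi^k)}{x_j^*}-1-a|\dot\gamma_j|,\tag{6.4}$$
and summation gives
$$\sum_j\frac{\dot m_j}{m_j}\ \ge\ \frac{x_k(\psi^k)}{x_k^*}-K-2a .$$

Next we claim that $\dot{\bar m}/\bar m\ge-(1+a)$. For the F-score this follows from (6.4) and $|\dot\gamma_j|\le1$. In case (a), $\bar J(\psi^k)\ge0$ gives $\dot{\bar J}/\bar J\ge-1$. Moreover, $-\dot\gamma_j\le\gamma_j$, so that
$$\dot D=-\sum_j\pi_j\dot\gamma_j\le1,\qquad\dot V=-2\sum_j\gamma_j\dot\gamma_j\le2 .$$
The logarithmic derivatives of $d+D$ and $(2d+V)^{1/2}$ are thus at most $1/d$ and $1/(2d)$, respectively. This proves the claim.

Since $\phi^*$ is optimal, the right derivative of $\log M^\theta$ is nonpositive. Therefore
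$$0\ \ge\ \frac\theta K\Big(\frac{x_k(\psi^k)}{x_k^*}-K-2a\Big)-(1-\theta)(1+a),$$
which is equivalent to $x_k^*\ge x_k(\psi^k)/C$. ∎

For $\theta=1$ the constant is $C=K+2a$. The next result, proved in Appendix A.2, shows that its order in $K$ cannot be improved by any metric. For $\kappa$ the dependence on $d$ is also of the right order.

**Proposition 9.** *Let $K\ge2$, and consider problems with $\tau_k\ge1/2$ for all $k$.*

*(a) There is such a problem in which every classifier has $\min_kt_k\le2/K$.*

*(b) For $\kappa$ with $\theta=1$ and any $d>0$, the infimum of $\min_kt_k(\phi^*)$ over all such problems and their Bayes classifiers lies between $1/(2C)$ and $4/C$, where $C=K+2/d$.*

### 6.2 A multiclass kappa with bounded thresholds

If a distribution-free bound on the decision thresholds is wanted, one can use the additive extension
$$\kappa^+=\frac{\sum_k\pi_k(t_k-\gamma_k)+d\,\big(\sum_kt_k-1\big)}{D+d\,(K-1)} .$$
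It equals $\kappa_{\mathrm{rb}}$ for $K=2$ and Cohen's $\kappa$ for $d=0$.

**Theorem 10.** *Let $d>0$ and $c_{\mathrm r}=1+1/d$. For all $K$, all distributions and all class proportions, every Bayes classifier for $\kappa^+$ predicts class $k$ almost everywhere on $\{f_k>c_{\mathrm r}\max_{j\ne k}f_j\}$.*

*Proof.* The maximal value $\kappa^*$ lies in $[0,1]$, because constant classifiers have value $0$ and $U\bar J\le D$. As usual for ratios (Dinkelbach, 1967), a Bayes classifier maximizes the numerator minus $\kappa^*$ times the denominator. Up to a constant this is $\sum_j\int\phi_jg_j\,d\mu$, where
$$g_j=(\pi_j+d)f_j-(1-\kappa^*)\pi_jf,\qquad f=\sum_i\pi_if_i .$$
It suffices to show that $g_k>g_l$ on the stated set for every $l\ne k$. If $\pi_l\ge\pi_k$, then
$$g_k-g_l\ge df_k-(1+d)f_l>0 .$$
If $\pi_l<\pi_k$, we use $f\le f_k$ to obtain
$$g_k-g_l\ge(\pi_k+d)f_k-(\pi_l+d)f_l-(\pi_k-\pi_l)f_k=(\pi_l+d)(f_k-f_l)>0 .$$
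∎

## 7 Conclusions

The robust MCC and the robust $\kappa$ retain the minority class whenever the two class-conditional distributions differ. The robust F-score has this guarantee precisely for $c\le d_0$, and we recommend restricting its parameters accordingly. Corollary 6 converts the tuning parameters into exact worst-case sensitivities, and Theorem 3 allows other binary metrics to be checked for uniform sensitivity.

For several classes, the geometric construction (6.2) guarantees a positive sensitivity for each class, while $\kappa^+$ has distribution-free threshold bounds. We have not shown that either metric has both properties when $K\ge3$. The exact multiclass constants and a multiclass version of Theorem 3 also remain open.

## A Technical material for Sections 2, 4 and 6

### A.1 Proof of Theorem 3

*Lower bound.* Let $\tau(P)\ge\tau$. The function $R(s)-s$ is concave and nonnegative, and it is at least $\tau$ at some point. It is therefore at least $\tau s$ to the left of that point and at least $\tau(1-s)$ to its right. Hence $R(s)\ge s+\tau\min(s,1-s)$ for all $s$. For any Bayes point $(s^*,t^*)$, Assumption M gives
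$$M_\pi(0,t^*)\ge M_\pi(s^*,t^*)\ge h_\pi(\tau),$$
so that $t^*\ge\varepsilon_M(\tau)$.

*Upper bound.* The claim is trivial if $\varepsilon_M(\tau)\ge\tau/4$. Otherwise take $\varepsilon\in(\varepsilon_M(\tau),\tau/4)$. By monotonicity there is a $\pi\le1/2$ with $M_\pi(0,\varepsilon)\ge h_\pi(\tau)$.

Let $R$ be the piecewise linear function through $(0,\varepsilon)$, $(1/2,\,1/2+\tau/4)$ and $(1,1)$. Its slopes are $1+\tau/2-2\varepsilon>1$ and $1-\tau/2$. It is thus the ROC curve of a pair with total variation distance $\tau/4$.

Put $s_1=2\varepsilon/\tau<1/2$. On $[s_1,1/2]$ we have $R(s)-s\le\varepsilon+\tau s/2\le\tau s$, and on $[1/2,1]$ we have $R(s)-s=\tau(1-s)/2$. Consequently,
$$M_\pi(s,R(s))\le h_\pi(\tau)\le M_\pi(0,R(0))\qquad\text{for all }s\ge s_1 .$$
Some Bayes point therefore has $s^*\le s_1$, and its sensitivity is at most $R(s_1)\le2s_1=4\varepsilon/\tau$. Letting $\varepsilon\downarrow\varepsilon_M(\tau)$ proves the upper bound.

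The two bounds show that $\rho_M$ is positive on $(0,1]$ if and only if $\varepsilon_M$ is. By monotonicity in $t$, this is the stated criterion. ∎

### A.2 Proofs for Example 2 and Proposition 9

We use the following elementary fact. If continuous functions converge uniformly on a compact set, then every limit point of their maximizers maximizes the limit.

*Example 2.* As $q\to0$, the metric $\bar m$ converges uniformly on the set of attainable matrices to its value at $q=0$, where $\bar J=(J_1+J_2)/2$. The limit equals $1$ for the classifier that assigns the first and third points to class 1 and the second point to class 2. By (6.3), every maximizer of the limit has $J_1=1$. It must therefore assign the third point to class 1, which gives $t_3=0$. Hence the Bayes sensitivity for class 3 tends to $0$.

*Proof of Proposition 9.* (a) Let $\mu$ be uniform on $\{-1,1\}^K$ and let $f_k(y)=1+y_k$. The event $\{y_k=1\}$ has probability $1$ under $P_k$ and probability $1/2$ under every other $P_j$. Thus $\tau_k\ge1/2$. For every classifier,
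$$\sum_kt_k=\int\sum_k\phi_kf_k\,d\mu\le2 .$$

(b) The lower bound is Theorem 8. For the upper bound, note that $\rho_{\kappa_{\mathrm{rb}}}(1/2)=d/(1+2d)<d$. By Theorem 5(a), there is a binary problem with total variation distance at least $1/2$ in which every Bayes classifier has sensitivity below $d$. Call its positive class 1 and its negative class 2, and let $\kappa^*>0$ be its optimal value.

Add $K-2$ classes, each concentrated on its own new point. Give each of them proportion $q$, keeping the ratio $\pi_1/\pi_2$ fixed. Then $\tau_k\ge1/2$ for all $k$.

As $q\to0$, the metric $M^1$ converges uniformly. In the limit, $m_1$ and $m_2$ are the values of the binary $\kappa_{\mathrm{rb}}$ at $\phi_1$ and at $1-\phi_2$. Hence $m_1,m_2\le\kappa^*$, while $m_k\le1$ for $k\ge3$. These bounds are attained simultaneously by using a binary Bayes classifier and labelling the new points correctly.

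For every maximizer of the limit, $\phi_1$ is therefore a binary Bayes classifier, and $t_1<d$. The same inequality then holds for all Bayes classifiers when $q$ is small. Together with (a), this bounds the infimum by
$$\min(2/K,\ d)\le\frac{4}{K+2/d}.$$
∎
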